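# Rates and limit laws for detecting a mixture of Markov chains with any number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood ratio statistic for testing a given continuous-time Markov chain against a two-component mixture with unrestricted jump rates is known to diverge under the null hypothesis. Its rate of divergence has been found only for two states, one of them absorbing. We show that the rate is $\log\log n$ for every finite chain that is able to move. When some trajectory can visit all $d$ non-absorbing states and then be absorbed, we also find the leading constant. It equals $d$ if the transition graph has no cycle, and $d-1$ otherwise. For progressive chains started in their first state we obtain a Gumbel limit whose centring is explicit and depends only on $n$ and $d$.

*Keywords:* Markov chain, mixture model, likelihood ratio, extreme values.

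## 1. Introduction

A basic question about a sample of trajectories is whether one Markov chain describes them all, or whether a subpopulation moves at different speeds. Frydman (2005) posed this question for corporate bond ratings and addressed it with a likelihood ratio test (LRT); see also Frydman and Surya (2018). Calibrating the test is difficult because the rates of the second component are not identified under the null hypothesis.

Hartigan (1985) discovered that the LRT statistic diverges for normal location mixtures. Building on Bickel and Chernoff (1993), Liu and Shao (2004) obtained a Gumbel limit with centring $\log\log n$, and Liu et al. (2003) did the same for gamma scale mixtures. Fukumizu (2003) gave general conditions for divergence. For bounded parameter sets the limit is instead a functional of a Gaussian process (Dacunha-Castelle and Gassiat, 1997; Gassiat, 2002; Azaïs et al., 2009). Brazzale and Mameli (2022) survey the area.

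The closest work is that of Fitzpatrick and Stewart (2021). They prove that the statistic diverges for Markov chain mixtures. For one non-absorbing and one absorbing state, their Theorem 2 gives a Gumbel limit with centring $\log\log n-\log4\pi$. They give no upper bound for larger chains, and on the evidence of a simulation they suggest that the divergence may then be much faster.

We prove two results. Theorem 1 shows that the order is always $\log\log n$, and gives the leading constant for a class that includes rating models whose ratings communicate. Theorem 2 extends the Gumbel limit to progressive chains of any length.

The constant is not always the number of free rates. Informally, if all the states on a cycle are fast, the second component must put mass on paths that make additional rapid circuits. Such paths are too rare to appear in the sample. This wasted mass costs one multiple of $\log\log n$.

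Section 2 formulates the problem and states Theorem 1. Section 3 proves it, apart from one lower bound. That bound is obtained in Section 4, together with Theorem 2. Section 5 contains concluding remarks.

## 2. Formulation of the problem

### 2.1 The model and the test statistic

We observe $n$ independent paths on $[0,T]$ of a finite-state Markov chain. The null law $P_0$ has initial distribution $\alpha_0$ with support $S_0$, and jump matrix $\gamma$ with zero diagonal. States that cannot be reached from $S_0$ are deleted. The remaining non-absorbing states are $1,\dots,d$, where $d\ge1$, and their null rates are $\beta_{0j}>0$.

The alternative is $(1-p)P_0+pQ_\theta$ with $\theta=(\alpha,u)$. The law $Q_\theta$ has initial distribution $\alpha$, the same jump matrix, and rates $\beta_j=\beta_{0j}e^{u_j}$, where $u\in\mathbb R^d$. Thus $P_0$ corresponds to $\theta_0=(\alpha_0,0)$. Initial mass outside $S_0$ only lowers the likelihood, so we take $\alpha$ to be supported in $S_0$.

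For a path $x$, let $N_j$ be the number of departures from $j$ and $\tau_j$ the time spent there. Given the initial state, the density ratio is (Albert, 1962)
$$r_u(x)=\exp\sum_{j=1}^d\{N_ju_j-(\beta_j-\beta_{0j})\tau_j\}.\tag{1}$$
Writing $\sum_X$ for a sum over the sample, the LRT statistic is
$$\Lambda_n=\sup_{p,\alpha,u}\ell(p,\alpha,u),\qquad 
\ell(p,\alpha,u)=\sum_X\log\Big\{1-p+p\,\frac{\alpha(X(0))}{\alpha_0(X(0))}\,r_u(X)\Big\}.$$
This is the statistic $\Lambda_n^s$ of Fitzpatrick and Stewart (2021).

### 2.2 The rate of divergence

The *transition graph* has an edge $j\to k$ when $\gamma(j,k)>0$. Walks and cycles are directed. Define three integers.

- $D+1$ is the largest number of distinct states on a walk starting in $S_0$.
- $m$ is the largest size of a set of non-absorbing states that spans no cycle and is the vertex set of a walk starting in $S_0$. Always $m\ge1$.
- $\kappa=d$ if the graph has no cycle, and $\kappa=d-1$ otherwise.

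**Theorem 1.** *Under $P_0$,*
$$\max\{m,D-1\}\log\log n-O_p(1)\ \le\ \Lambda_n\ \le\ \kappa\log\log n+O_p(\log\log\log n).\tag{2}$$
*In particular, if some walk from $S_0$ visits every non-absorbing state and is then absorbed, then*
$$\Lambda_n=\kappa\log\log n+O_p(\log\log\log n).\tag{3}$$

To deduce (3) from (2), note that its hypothesis gives $D=d$, and also $m=d$ when there is no cycle.

Frydman's model has seven ratings and two absorbing states. If the ratings communicate, (3) gives $\Lambda_n/\log\log n\to6$ in probability. The two sides of (2) also agree for a directed ring of $d$ states without absorption, where $m=\kappa=d-1$.

### 2.3 Conventions

Throughout, $n$ is large and
$$L=\log n,\qquad A=(\log L)^2,\qquad q=\lceil\log L\rceil .$$
Positive constants $c,C$ depend only on the null model. We write $a\lesssim b$ when $a\le C(\log L)^Cb$. A quantity is *negligible* if it is $O(e^{-cA})$. It remains so after multiplication by any fixed power of $L$.

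We use two standard inequalities. Rosenthal's inequality (Johnson et al., 1985) states that, for i.i.d. variables and $t\ge2$,
$$\Big\|\sum_{i=1}^n(Y_i-EY_i)\Big\|_t\le Ct\{(nEY_1^2)^{1/2}+(nE|Y_1|^t)^{1/t}\}.$$
Morrey's inequality on a unit cube of $\mathbb R^k$ states that $|f(a)-f(b)|\le C_k|a-b|^{1/2}\|\nabla f\|_{L^{2k}}$.

## 3. Mixtures of chains with many states

We divide the rates into boxes and calibrate the mixing weight in each box. A covering argument then gives the constant $d$. To reach $d-1$, we replace the covering in two of the coordinates by an estimate of an averaged Fisher information.

### 3.1 Preliminary reductions

**Lemma 1.** *We have $\mathrm{TV}(Q_\theta,P_0)\ge c\min\{1,|\theta-\theta_0|\}$. The supremum of $\ell$ over $p$, $\alpha$ and $|u|_\infty\le1$ is $O_p(1)$.*

*Proof.* Fix a shortest route from $S_0$ to $j$. If a path begins with this route, let $t_j$ be the length within $[0,T]$ of the ensuing sojourn in $j$, and let $b_j$ indicate that this sojourn ends before $T$. Otherwise put $t_j=b_j=0$. Then $\beta_j=E_\theta b_j/E_\theta t_j$. Both statistics are bounded and have positive null means, and $\alpha$ is a marginal of $Q_\theta$. Hence $|\theta-\theta_0|\le C\,\mathrm{TV}(Q_\theta,P_0)$ whenever the latter is small. This proves the first claim.

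For the second we use the argument of Gassiat (2002). Put $s_\theta=(dQ_\theta/dP_0-1)/|\theta-\theta_0|$. For $|u|_\infty\le1$, Taylor's formula expresses $s_\theta$ as a Lipschitz function of $\theta$ and the direction of $\theta-\theta_0$. The envelope and Lipschitz constant are at most $Ce^{C\sum N_j}$, which has all moments. So $\{s_\theta\}$ is a Donsker class and $\{(s_\theta)_-^2\}$ is a Glivenko–Cantelli class. The first claim gives $E_0(s_\theta)_-\ge c$. Since $\log(1+t)\le t-t_-^2/2$,
$$\ell\le\Big(\sum_Xs_\theta\Big)^2\Big/\Big(2\sum_X(s_\theta)_-^2\Big)=O_p(1)$$
uniformly. ∎

**Lemma 2.** *Let $V_u=\sum_j\{N_j(1+|u_j|)+\beta_j\tau_j\}$. With probability tending to one, $\log r_u(X)\le4L-V_u(X)/2$ for every observed path and every $u$.*

*Proof.* For $0<t\le T$,
$$\sup_{a\in\mathbb R}\{a+(1+|a|)/2-\beta_{0j}e^at/2\}\le C+\tfrac32\log(T/t).$$
If the completed sojourns have lengths $t_1,\dots,t_k$, it follows that
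$$\log r_u+V_u/2\le Y:=C+\sum_l\{C+\tfrac32\log(T/t_l)\}.$$
By Dirichlet's integral,
$$E_0e^{Y/3}\le\sum_kC^{k+1}\int_{\sum t_l\le T}\prod_lt_l^{-1/2}\,dt=\sum_k\frac{C^{k+1}(\pi T)^{k/2}}{\Gamma(1+k/2)}<\infty .$$
Thus $nP_0(Y>4L)\to0$. ∎

Cover $[-12L,12L]$ by the *central* interval $[-A,A]$ and the intervals $\pm[U,2U]$ with $U=2^kA\le12L$, $k\ge0$. For the central interval put $U=1$. A *box* $B$ is a product of $d$ such intervals, and there are $O((\log L)^d)$ boxes. State $j$ is *fast* in $B$ if its interval is $[U_j,2U_j]$, and *slow* otherwise. Put $K_j=\lceil24L/U_j\rceil\ge2$.

The *box model* of $B$ stops each path as soon as some $N_j$ reaches $K_j$. If all states are fast, it also removes the horizon $T$: on an enlarged probability space, each path is continued until it is stopped or absorbed. The density ratio $r_u^B$ of the modified path is again given by (1). The total variation bound of Lemma 1 holds in every box model, because $K_j\ge2$ leaves $t_j$ and $b_j$ observable.

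Let $\bar u$ be $u$ with each coordinate clipped to $[-12L,12L]$, and let $B$ contain $\bar u$. On the event of Lemma 2,
$$r_u(X)\le(1+n^{-2})\,r^B_{\bar u}(X)+2n^{-2}.\tag{4}$$
Indeed, if $N_j\ge1$ for a clipped coordinate, then $V_u\ge12L$ and $r_u\le n^{-2}$. Otherwise $r_u\le\exp(Cn^{-12})\,r_{\bar u}$. If the box model alters the path, then either some $N_j\ge K_j$ or $\sum_j\beta_j\tau_j\ge ce^A$ at $\bar u$. In both cases $V_{\bar u}\ge12L$, so $r_{\bar u}\le n^{-2}$.

Until the end of Section 3.5 we work in a box model and omit the superscript on $r_u^B$. All bounds are uniform in $B$ and $u\in B$.

### 3.2 Calibrating the mixing weight

Let $\omega$ be smooth and non-increasing, equal to $1$ on $[0,e^A]$ and to $0$ on $[2e^A,\infty)$. Define $\phi$ by
$$\phi(0)=\phi'(0)=0,\qquad\phi''(z)=\omega(z)/(1+z),$$
and put $\psi(z)=z\phi'(z)-\phi(z)$. The function $\phi'$ is concave and non-decreasing, and $A\le\phi'(\infty)\le2A$. It follows that
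$$\phi\le z\phi'\le2\phi,\qquad z^2\phi''\le\frac{z^2}{1+z}\le z\phi'\le2A\min(z,z^2),\qquad0\le\psi\le z^2/2.\tag{5}$$
In particular $\phi(z)\ge\frac14\min(z,z^2)$, and $a\phi(z)\le\phi(az)\le a^2\phi(z)$ for $a\ge1$. Moreover,
$$\big|1\{z>e^A\}-\phi'(z)/\phi'(\infty)\big|\le2z\phi''(z),\tag{6}$$
since the left side is at most $\min(1,z)$ for $z\le e^A$, and at most $\omega(z)$ for $z>e^A$.

For each $s\in S_0$ define $y_s(u)$ and $z_s$ by
$$z_s=1\{x(0)=s\}\,e^{-y_s(u)}r_u,\qquad nE_0\phi(z_s)=1.\tag{7}$$
By the implicit function theorem $y_s$ is smooth. By (5) and Jensen's inequality,
$$E_0z_s=\alpha_0(s)e^{-y_s}\le2n^{-1/2},\qquad y_s\le L+\log2A.\tag{8}$$

When $s$ is fixed we drop it, write $y_k,y_{kk}$ for derivatives in $u_k$, and let $Q$ be the law with parameter $u$ started at $s$. Define
$$\xi_k=N_k-\beta_k\tau_k-y_k,\qquad\eta=nE_0\psi(z),\qquad J_k=nE_0[z^2\phi''(z)\xi_k^2].$$
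Then $\partial_kz=z\xi_k$ and $0\le\eta\le1$. Let $\nu$ be the probability measure $nz\phi'(z)\,dP_0/(1+\eta)$, and let $\mu_k=E_\nu\beta_k\tau_k$. Differentiating (7) once and twice gives
$$E_\nu\xi_k=0,\qquad y_k=E_\nu N_k-\mu_k,\qquad0\le J_k\le2(\mu_k+y_{kk}).\tag{9}$$
Since $z\psi'=z^2\phi''$, we also have
$$J_k=\partial_k\{nE_0[\psi(z)\xi_k]\}+nE_0[\psi(z)\beta_k\tau_k]+\eta\,y_{kk}.\tag{10}$$

**Lemma 3.** *For every $j$, $E_\nu e^{\beta_j\tau_j/4}\le e^{CK_j}$. Hence $\mu_j+|y_j|\le CK_j$ and $\|\xi_j\|_{L^q(\nu)}\lesssim K_j$.*

*Proof.* Let $\Sigma=\sum_l\beta_l\tau_l$. Halving all rates multiplies the density by $2^{-\sum N_l}e^{\Sigma/2}$, so $E_Qe^{\Sigma/2}\le2^{\sum K_l}\le n^C$. By (5) and (8), $\nu\le nQ$, and therefore $E_\nu e^{\Sigma/2}\le n^C$. This settles a central interval, where $K_j\ge24L$. A negative interval is settled by the trivial bound
$$\beta_j\tau_j\le Ce^{u_j}\qquad(u_j\le0).\tag{11}$$

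Now let $j$ be fast. Choose $C_1$ so that $E_\nu[e^{\Sigma/4};\Sigma>C_1L]\le1$. On $\{\Sigma\le C_1L\}$ define a map $\Psi$ that keeps the sequence of states and halves every sojourn in $j$. If the path is neither stopped nor absorbed by time $T$, the map then multiplies all sojourns by $\rho=T/(T-\tau_j/2)$.

This map is injective, and its Jacobian is at least $2^{-K_j}$. Indeed, on the simplex $t_0+\dots+t_k=T$, the map $t_l\mapsto\rho c_lt_l$ with $\rho=T/\sum c_lt_l$ has Jacobian $\rho^{k+1}\prod c_l$, and here $\rho\ge1$.

Because $\tau_j\le CLe^{-A}$, the map changes the null density by a factor $1+o(1)$ and multiplies $r_u$ by $(1+o(1))e^{\beta_j\tau_j/2}$. Thus
$$E_0[\phi(z)e^{\beta_j\tau_j/2};\Sigma\le C_1L]\le4E_0[\phi(z\circ\Psi);\Sigma\le C_1L]\le C2^{K_j}/n.$$
Now use $z\phi'\le2\phi$. ∎

### 3.3 Maximal inequalities

For $v\in[0,1]^{S_0}$ put
$$a_s=A^2v_s^q,\qquad\zeta=\sum_sa_sz_s,\qquad\lambda=E_0\zeta,\qquad g=\frac{1+\zeta}{1+\lambda},\qquad\ell_B(u,v)=\sum_X\log g.$$
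Here $g$ is the density ratio of the mixture with $p=\lambda/(1+\lambda)\lesssim n^{-1/2}$ and $\alpha(s)\propto a_sE_0z_s$. In particular,
$$P_0\{\ell_B(u,v)\ge x\}\le e^{-x}.\tag{12}$$
We pass from pointwise to uniform bounds through a modulus of continuity, in the spirit of Ibragimov and Has'minskii (1981).

**Lemma 4.** *We have $\|\partial_{u_k}\ell_B\|_q\lesssim K_k$. There exist $\delta=(\log L)^{-C}\le1/q$ and an event $\mathcal H$, with $P_0(\mathcal H)\to1$, on which the following holds in every box: $\ell_B$ changes by at most $1$ when each $u_k$ changes by at most $\delta/K_k$ and each $v_s$ by at most $\delta$.*

*Proof.* Let a dot denote one partial derivative. Then $\dot\zeta=\zeta\xi$, where $\xi=\xi_k$ for $u_k$, and $\xi=(q/v_s)1\{x(0)=s\}$ for $v_s$. Also,
$$\dot\ell_B=\sum_X\frac{\dot\zeta}{1+\zeta}-\frac{n\dot\lambda}{1+\lambda},\qquad E_0\dot\ell_B=-nE_0\frac{\zeta^2\xi}{1+\zeta}+\frac{n\lambda\dot\lambda}{1+\lambda}.\tag{13}$$
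On $\{x(0)=s\}$, (5) gives $\zeta^2/(1+\zeta)\le A^4v_s^q\,z_s\phi'(z_s)$. By Lemma 3, for $1\le t\le q$, both
$$\{nE_0[\zeta^2|\xi|^t/(1+\zeta)]\}^{1/t}\quad\text{and}\quad n\lambda|\dot\lambda|$$
are $\lesssim K_k$ for $u_k$, and $\lesssim1$ for $v_s$. For $t\ge2$ we have $\{\zeta/(1+\zeta)\}^t\le\zeta^2/(1+\zeta)$. Rosenthal's inequality therefore gives the same bounds for $\|\dot\ell_B\|_q$.

In the coordinates $(K_ku_k,v_s)$ the domain has sides at least $1$ and volume at most $L^C$. Since $L^{1/q}\le e$, Markov's inequality gives $(\int|\nabla\ell_B|^q)^{1/q}\lesssim1$ outside an event of probability $1/L$. Apply Morrey's inequality on unit cubes, and take a union over boxes. ∎

For $\Omega\subset B\times[0,1]^{S_0}$, let $\Omega^+$ be its neighbourhood in that domain, with the radii of Lemma 4. On $\mathcal H$, a value above $x+1$ in $\Omega$ forces $\ell_B\ge x$ on a subset of $\Omega^+$ of volume $\gtrsim\prod_kK_k^{-1}$. Fubini's theorem and Markov's inequality give
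$$P_0\Big(\mathcal H,\ \sup_\Omega\ell_B>x+1\Big)\lesssim|\Omega^+|\prod_kK_k\ \sup_{\Omega^+}P_0(\ell_B\ge x).\tag{14}$$

**Lemma 5.** *With probability tending to one, for all $u$ with $|u|_\infty\ge1$ and all boxes $B$ containing $\bar u$,*
$$\sup_{p,\alpha}\ell(p,\alpha,u)\le\sup_v\ell_B(\bar u,v)+1 .$$

*Proof.* Consider a point of the box model with $|u|_\infty\ge1/2$ and some $v_s\ge1-\delta$, so that $a_s\ge A^2/4$. Let $h=\|\sqrt g-1\|_2$. Lemma 1 gives $h\ge p\,\mathrm{TV}(Q_\theta,P_0)\ge c\lambda$. Hence
$$\|\sqrt{1+\zeta}-1\|_2\le\sqrt{1+\lambda}\,h+\lambda/2\le Ch.$$
By (5) and (7), $nh^2\ge cnE_0\min(\zeta,\zeta^2)\ge cA$. So $P_0(\ell_B\ge-2)\le e(1-h^2/2)^n$ is negligible. By (14), with probability tending to one, $\ell_B\le-1$ in every box wherever $|u|_\infty\ge1$ and $\max_sv_s=1$.

For fixed $\alpha$ and $\bar u$, the log-likelihood of the box model is concave in $p$ and vanishes at $p=0$. It therefore stays at or below $-1$ once $v$ leaves $[0,1]^{S_0}$, which happens before $p=1/2$. For $p\le1/2$, (4) shows that $\ell(p,\alpha,u)$ exceeds this log-likelihood by at most $O(1/n)$. In particular $\ell(1/2,\alpha,u)<0$, and concavity deals with $p>1/2$. ∎

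The next inequality refines (14) in two coordinates. Let $\bar J_k$ be the sum of $J_k$ over $s\in S_0$.

**Lemma 6.** *Let $B'\subset B$ be a rectangle with sides $W_1,\dots,W_d$, and let $\langle\cdot\rangle$ denote the average over $B'$. For $i\ne j$ and $0\le x\le(d+1)\log L$,*
$$P_0\Big(\mathcal H,\sup_{u\in B',\,v}\ell_B>x+1\Big)\lesssim e^{-x}\big\{1+W_i^2\langle\bar J_i\rangle+W_j^2\langle\bar J_j\rangle\big\}\prod_{l\ne i,j}(1+W_lK_l).$$

*Proof.* We start with a standard capacity bound. If a smooth $f$ on the unit square equals $1$ on a subsquare of side $L^{-2}$, then
$$\int(f^2+|\nabla f|^2)\ge c/\log L.\tag{15}$$
To see this, expand the uniform density on the subsquare in the cosine basis. Its coefficients satisfy $|b_k|\le2$ and $\sum b_k^2=L^4$, so $\sum b_k^2/(1+|k|^2)\le C\log L$. Now apply Cauchy–Schwarz to $1=\sum\hat f_kb_k$.

Take $f=\chi(\ell_B)$, where $\chi$ increases smoothly from $0$ at $x-1$ to $1$ at $x$, is constant elsewhere, and has $\chi'\le2$. On the event in the lemma, $f=1$ on a rectangle with sides $\min(W_l,\delta/K_l)$ in $u$ and $\delta$ in $v$. Apply (15) to each rescaled $(u_i,u_j)$-slice through this rectangle. It shows that the average over $B'\times[0,1]^{S_0}$ of
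$$f^2+W_i^2(\partial_if)^2+W_j^2(\partial_jf)^2$$
is $\gtrsim\prod_{l\ne i,j}(1+W_lK_l)^{-1}$. By (12), $E_0f^2\le e^{1-x}$. By Markov's inequality it therefore suffices to prove $E_0(\partial_kf)^2\lesssim e^{-x}\bar J_k$, up to a negligible term.

Let $\mathcal A$ be the event that $z_s(X)\le e^A$ for all $s$ and all observed $X$. By (7), $P_0(\mathcal A^c)\le Ce^{-A}$. Lemma 4 and Cauchy–Schwarz show that $\mathcal A^c$ contributes negligibly. By a change of measure, $\mathcal A$ contributes at most $4e^{1-x}E_g[1_{\mathcal A}(\partial_k\ell_B)^2]$, where $E_g$ refers to sampling from $g\,dP_0$.

On $\mathcal A$ we may insert the indicator $1\{z_{X(0)}\le e^A\}$ in each summand of (13). Under $g$, the resulting statistic has variance at most $A^4\bar J_k$ and mean
$$-\frac n{1+\lambda}\sum_sa_sE_0[z_s\xi_k;\,z_s>e^A].$$
For each $s$, (9) gives $E_0[z\phi'(z)\xi_k]=0$. So by (6), (5) and Cauchy–Schwarz,
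$$n\,\big|E_0[z\xi_k;\,z>e^A]\big|\le2nE_0[z^2\phi''(z)|\xi_k|]\le CJ_k^{1/2}.$$
The second moment of the statistic is thus $\lesssim\bar J_k$. ∎

**Proposition 1.** *Let $0\le x\le(d+1)\log L$. For every box,*
$$P_0(\mathcal H,\ \sup\ell_B>x+1)\lesssim L^de^{-x}.$$
*If $d\ge2$, and either $B$ has a slow state or the graph has a cycle, then $L^d$ may be replaced by $L^{d-1}$.*

The first claim follows from (12) and (14). The second is proved in the next two subsections. In estimating $\bar J_k$ we treat each $s\in S_0$ separately.

### 3.4 Boxes with a slow state

**Two or more slow states.** For a slow state $k$, (9) and Lemma 3 give, on the whole box,
$$W_k^2\langle J_k\rangle\le CW_k(K_k+W_k\sup\mu_k)\lesssim L.$$
Here we used $W_k=2A$ on the central interval, and (11) on a negative one. Lemma 6, applied with two slow states $i,j$, gives the claim.

**Exactly one slow state.** Call this state $i$. Choose $j\ne i$ with the largest $K_j$, and put $K=K_j$. Two departures from $i$ are separated by a departure from another state, so $N_i\le dK$. Hence the walks from $s$ that occur in the box model have length at most $CK$, and there are at most $e^{CK}$ of them.

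Put $b=\max(-u_i,0)$. For a walk $\pi$ define
$$w(\pi)=\sum_{l\ne i}N_lu_l,\qquad F_\pi=\min\{L,(L+w(\pi))/2\}-bN_i.$$

**Lemma 7.** *Let $y^*=\max_\pi F_\pi$, taken over these walks. Then $|y-y^*|\le CKA$. If the interval of $i$ is negative and the other coordinates are fixed, then $y^*$ is a maximum of at most four affine functions of $u_i$.*

*Proof.* Each departure from $i$ requires a holding time shorter than $T$, so $Q(\pi)\le e^{CK-bN_i}$. On paths with walk $\pi$ we have $\log r_u\le w(\pi)-bN_i+CKA$. By (5),
$$nE_0[\phi(z);\pi]\le e^{CKA}\min\{e^{L-y-bN_i},\ e^{L+w(\pi)-2y-2bN_i}\}.$$
By (7), the left side is at least $e^{-CK}$ for some $\pi$. This gives $y\le y^*+CKA$.

Conversely, extend a given walk until it is stopped or absorbed or, when $u_i\le0$, until it is at $i$. This does not decrease $F_\pi$. Consider the paths having exactly the extended walk, with each sojourn in $l\ne i$ shorter than $e^{-u_l}$ and each completed sojourn in $i$ shorter than $e^{-A}$. They have null probability at least $e^{-w(\pi)-CKA}$. On them,
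$$\log z\ge t:=w(\pi)-bN_i-y-CK.$$
So (7) implies $L-w(\pi)+\min(t,2t)\le CKA$, and hence $y\ge F_\pi-CKA$.

For the last claim, the maximum may be taken over all finite walks from $s$. Indeed, a walk with $N_i\ge K_i$ has $F_\pi<0$, whereas the empty walk gives $L/2$. A walk on which another count reaches $K_l$ has $w\ge L$ at that moment, and continuing it cannot increase $F_\pi$.

Let $w_k\le\infty$ be the supremum of $w(\pi)$ over walks with $N_i=k$. If only $k\le1$ is possible, the claim follows. Otherwise, cutting walks at their visits to $i$ gives $w_k=w_1+(k-1)w_*$ for $k\ge2$, where $w_*>0$ is the supremum over excursions from $i$ to $i$. Thus $\min\{L,(L+w_k)/2\}$ is affine on a range $1\le k\le k_*$, possibly empty, and equals $L$ for larger $k\ge1$. For every $b\ge0$ the maximum is therefore attained at $k\in\{0,1,k_*,k_*+1\}$. ∎

Cover the fast coordinates of $B$ by $O(\prod_{l\ne i}U_l)$ unit cubes, and fix one of them. We claim that the range of $u_i$ can be covered by $O(\log L)$ intervals $I$ such that
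$$|I|\int_IJ_i\,du_i\lesssim K\tag{16}$$
throughout the cube and for every $s$.

If the range is central, take $I=[-A,A]$. By (9),
$$\tfrac12\int_IJ_i\le\int_IE_\nu N_i-[y]_{-A}^A+[y_i]_{-A}^A\le CKA.$$
The middle term is bounded by Lemma 7. For the last term, $y_i\le dK$ everywhere, and $y_i\ge-1$ at $-A$ by (11).

If the range is negative, (9) and (11) show that $\tilde y=y+Ce^{-A}u_i^2$ is convex in $u_i$, with $J_i\le2\tilde y_{ii}$ and $|\tilde y_i|\le CK$. This gives (16) whenever $|I|\le1$.

For longer intervals, note that each $F_\pi$ varies by at most $CK$ over the cube. By Lemma 7 the range splits into a bounded number of pieces, common to all $s$ and all points of the cube, on each of which $\tilde y$ is within $CKA$ of an affine function. Subdivide each piece dyadically towards its ends. This covers it by $O(\log L)$ intervals, each of which either has length at most $1$ or has its concentric triple inside the piece. A convex function $f$ that is within $E$ of an affine function on the triple of $I$ satisfies $|I|\int_If''\le4E$. This proves (16).

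On the product of the cube and $I$ we have $W_j=1$, and $\langle J_j\rangle\le CK$ by (9) and Lemma 3. Lemma 6 bounds the probability for this rectangle by $\lesssim e^{-x}K\prod_{l\ne i,j}K_l$. Summing over intervals and cubes gives
$$\lesssim e^{-x}\prod_{l\ne i}U_lK_l\lesssim L^{d-1}e^{-x}.$$

### 3.5 A cycle of fast states

Suppose that all states are fast and that $k$ lies on a cycle. We show that, on the whole box,
$$U_k^2\langle J_k\rangle\lesssim L.\tag{17}$$
A cycle has at least two states, so Lemma 6 will then complete the proof of Proposition 1. If $k$ cannot be reached from $s$, then $J_k=0$. Assume that it can.

*Step 1: $y$ is close to $L$.* Consider paths that follow a fixed shortest route to the cycle and go round it until they are stopped, with every sojourn in a state $l$ shorter than $1/\beta_l$. These paths make at most $CK_k$ jumps, so their $Q$-probability is at least $e^{-CK_k}$. On them $\log r_u\ge24L-CK_k$, so $z\ge1$ by (8). Hence (7) gives $1\ge ne^{-y-CK_k}$. Together with (8), this yields
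$$|y-L|\lesssim K_k,\qquad y\ge0.9L.\tag{18}$$
The second bound uses $K_k\le CL/A$.

*Step 2: $\eta$ is controlled by a derivative of $y$.* Put $\mathcal R=\sum_lu_l\partial_l$. This box model has no horizon, so the $Q$-law of $(N_l,\Gamma_l)_l$, where $\Gamma_l=\beta_l\tau_l$, does not depend on $u$. Equation (7) reads
$$n\alpha_0(s)e^{-y}E_Q[\phi(z)/z]=1,\qquad\log z=\sum_l\{N_lu_l-(1-e^{-u_l})\Gamma_l\}-y.$$
Applying $\mathcal R$, and then using $e^{u_l}-1\ge u_l$, gives
$$(1+\eta)\,\mathcal Ry=nE_0\Big[\psi(z)\sum_lu_l(N_l-\beta_{0l}\tau_l)\Big]\ge nE_0[\psi(z)\log r_u].$$
By (5) and (18), $\psi(z)\le n^{-1.8}r_u^2$. Also $r^2(L/4-\log r)_+\le n^{1/2}$ for all $r>0$. The right side above is therefore at least $\eta L/4-n^{-0.3}$. Since $0\le\eta\le1$,
$$\eta\le8(\mathcal Ry+1)/L.\tag{19}$$

*Step 3: averaging.* Take $M=C(K_k+A)$ large enough that, by Lemma 3, $M\ge\mu_k$ and $nE_0[\psi(z)\beta_k\tau_k]\le M\eta+e^{-A}$. Then $M+y_{kk}\ge0$ by (9). So (10) and (19) give
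$$J_k\le\partial_k\{nE_0[\psi(z)\xi_k]\}+\frac8L(M+y_{kk})(\mathcal Ry+1)+e^{-A}.\tag{20}$$

For a smooth $f$ on $B$, integration by parts gives
$$|\langle\partial_kf\rangle|\le2\sup|f|/U_k,\qquad|\langle\mathcal Rf\rangle|\le C\sup|f|.$$
By Lemma 3, $|nE_0[\psi(z)\xi_k]|\le CK_k$, $|y_k|\le CK_k$ and $|\mathcal Ry|\le CL$. Recall that $K_k\asymp L/U_k$. The first term in (20) therefore has average $O(K_k^2/L)$. Next, $\langle M+y_{kk}\rangle\lesssim K_k$, and by (18),
$$M\langle\mathcal Ry\rangle=M\langle\mathcal R(y-L)\rangle\lesssim K_k^2.$$
The remaining product satisfies
$$y_{kk}\,\mathcal Ry=\partial_k(y_k\,\mathcal Ry)-y_k^2-\tfrac12\mathcal R(y_k^2),$$
so its average is $O(K_k^2)$. Altogether $\langle J_k\rangle\lesssim K_k^2/L$, which is (17). This proves Proposition 1. ∎

### 3.6 Proof of Theorem 1

Apply Proposition 1 with $x=\kappa\log L+C_0\log\log L$, where $C_0$ is large, and sum over boxes. With Lemmas 1 and 5, this proves the upper bound in (2).

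The lower bound involving $m$ follows from Proposition 2 below. The one involving $D$ comes from a single observation.

Choose a walk from $S_0$ with $D+1$ distinct states, and end it on its first arrival at the last new state. Each of the other $D$ states $j$ is left $N_j\ge1$ times. On paths with exactly this walk, their occupation times have joint density at least $c\prod\tau_j^{N_j-1}$ near the origin. So the vector $(\tau_j^{N_j})_j$ has density at least $c$ there. For small $\varepsilon$, a path therefore has this walk and satisfies $\prod\tau_j^{N_j}\le\varepsilon$ with probability at least $c\varepsilon\{\log(1/\varepsilon)\}^{D-1}$.

Take $\varepsilon=t/(nL^{D-1})$ with $t$ fixed. For large $n$, the sample contains such a path with probability at least $1-e^{-ct}$. Put $u_j=-\log\tau_j$ for these $D$ states and $u_j=0$ for the others. That path then has $r_u\ge c/\varepsilon$, so
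$$\ell(1/n,\alpha_0,u)\ge(n-1)\log(1-1/n)+\log\frac c{n\varepsilon}\ge(D-1)\log L-\log t-C.$$
Since $t$ is arbitrary, $\Lambda_n\ge(D-1)\log L-O_p(1)$. ∎

## 4. Exact asymptotics for progressive chains

Call the chain *progressive* if $\gamma(j,j+1)>0$ for $j<d$ and $\gamma(j,k)=0$ for $k\le j\le d$. States may be skipped, and absorption may be possible from any state. Define
$$b_{n,k}=k\log\log n+\frac{k-1}2\log\log\log n+\log\frac{k^{(k-1)/2}}{k!\,(4\pi)^{(k+1)/2}}.$$

**Theorem 2.** *For a progressive chain started in state $1$, and every real $x$,*
$$P_0(\Lambda_n-b_{n,d}\le x)\to e^{-e^{-x}}.$$

For $d=1$ this is Theorem 2 of Fitzpatrick and Stewart (2021). For larger $d$ we find the limit on a simplex of log-rates, and then exclude all other rates. The logarithmic scale and the hyperbolic secant covariance come from Liu et al. (2003).

### 4.1 The main region

Consider a general chain. Label the walk in the definition of $m$ as $1\to2\to\dots\to m$. Take $\alpha$ concentrated at $1$, and let the rates of all other non-absorbing states tend to zero. Restrict $(u_1,\dots,u_m)$ to
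$$\Delta=\Big\{u:\ \min_ju_j\ge A,\ \sum_ju_j\le L-A\Big\}.$$
Let $\Lambda_n^\Delta$ be the supremum of $\ell$ over this submodel. By continuity, $\Lambda_n^\Delta\le\Lambda_n$.

**Proposition 2.** $P_0(\Lambda_n^\Delta-b_{n,m}\le x)\to e^{-e^{-x}}$.

We use two known results.

(a) Let $H$ be the centred stationary Gaussian field on $\mathbb R^m$ with covariance $\prod_j\operatorname{sech}(t_j/2)$. This covariance is $1-|t|^2/8+o(|t|^2)$ at the origin, is below $1$ elsewhere, and decays exponentially. The extreme value theorem for stationary fields (Piterbarg, 1996; Soja-Kukieła, 2016) gives the following for a convex body $S$. If $\rho\to\infty$ and
$$\rho^m|S|\,2^{-m}(2\pi)^{-(m+1)/2}\,b^{m-1}e^{-b^2/2}\to t\in(0,\infty),\qquad b\to\infty,$$
then $P(\max_{\rho S}H\le b)\to e^{-t}$.

(b) Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) applies to a sum of independent centred vectors $Y_i\in\mathbb R^k$. It couples the sum with a Gaussian vector of the same covariance. Their distance exceeds $3\varepsilon$ with probability at most $C\vartheta(1+|\log\vartheta|/k)$, where $\vartheta=k\varepsilon^{-3}\sum E|Y_i|^3$.

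*Proof of Proposition 2.* Let $R_u$ be the density ratio of the second component. This component moves through an increasing sequence of states in $\{1,\dots,m\}$ and freezes when it leaves that set. Hence $R_u\le Ce^{\sum u_j}$ always, and $R_u\le Ce^{\sum u_j-A}$ unless the path departs from all $m$ states.

On paths that depart from all $m$ states, integration over the $m$ sojourns shows that the contribution to $E_0R_uR_{u'}$ is
$$c_0\prod_j\frac{e^{u_j+u_j'}}{e^{u_j}+e^{u_j'}}\,\{1+O(e^{-A})\},\qquad c_0=\frac{\prod_{j<m}\gamma(j,j+1)}{\alpha_0(1)}\sum_k\gamma(m,k)e^{\beta_{0k}T}.$$
Here $\beta_{0k}=0$ for absorbing $k$. The other paths are controlled by Cauchy–Schwarz and $E_0R_u=1$. Put $\sigma_u^2=c_02^{-m}e^{\sum u_j}$ and $s_u=(R_u-1)/\sigma_u$. Then
$$E_0s_us_{u'}=\prod_j\operatorname{sech}\{(u_j-u_j')/2\}+O(e^{-A}).\tag{21}$$

The derivative $\partial_jR_u=R_u(N_j-\beta_j\tau_j)$ is bounded by $C\sigma_u^2$ and has bounded $L^1(P_0)$ norm. Hence $s_u$ and $\nabla s_u$ have bounded $L^2(P_0)$ norms and are bounded by $C\sqrt n\,e^{-A/2}$. These estimates hold within any fixed distance of $\Delta$.

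Let $S_n(u)=n^{-1/2}\sum_Xs_u$. Rosenthal's inequality gives $E_0|\nabla S_n|^{2m}\le C$. By Morrey's inequality, the local $\frac12$-Hölder constant of $S_n$ on $\Delta$ is $O_p(L^{1/2})$, and the same holds for $H$. Replacing $\Delta$ by an $L^{-2}$-net with $O(L^{3m})$ points therefore changes either maximum by $O_p(L^{-1/2})$.

On this net apply (b) with $\varepsilon=1/L$; the quantity $\vartheta$ is negligible. The covariance error in (21) is negligible too, and $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ for covariance matrices. So there is a coupling in which
$$\max_\Delta S_n=\max_\Delta H+O_p(L^{-1/2}).\tag{22}$$

Rosenthal's inequality also bounds the $L^{2m}$ norms of $n^{-1}\sum_X(s_u^2-E_0s_u^2)$ and of its gradient by $Ce^{-A/2}$. By Morrey's inequality, $n^{-1}\sum_Xs_u^2=1+O_p(e^{-cA})$ uniformly on $\Delta$. Writing $t=p\sqrt n\,\sigma_u$, we obtain
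$$\ell=\sum_X\log(1+ts_u/\sqrt n)=tS_n(u)-t^2/2+o_p(1),$$
uniformly for $u\in\Delta$ and $0\le t\le L$. With probability tending to one this is negative at $t=L$ for all $u$, so concavity excludes larger $t$. By (22),
$$\Lambda_n^\Delta=\tfrac12\big(\max_\Delta H\big)^2+o_p(1).$$

Finally, $\Delta$ is a translate of a dilated standard simplex, with volume asymptotic to $L^m/m!$. For $b^2/2=b_{n,m}+x$, the expression in (a) tends to $e^{-x}$. ∎

### 4.2 Proof of Theorem 2

Let $d\ge2$. Now $m=d$ and $S_0=\{1\}$. By Proposition 2, it suffices to bound the supremum of $\ell$ over $u\notin\Delta$ by $(d-1)\log L+O_p(\log\log L)$.

If $u\notin\Delta$, then $\bar u\notin\Delta$. By Lemmas 1 and 5 and Proposition 1, it remains only to consider $\ell_B$ in boxes with all states fast, at points with $\sum u_j>L-A$.

First take the strips $|\sum_{j\in E}u_j-L|\le2A$, for non-empty $E\subset\{1,\dots,d\}$. If such a strip meets $B$, then $U_j\ge cL$ for some $j\in E$. The intersection is therefore covered by $\lesssim L^{-1}\prod U_l$ unit cubes. By (12) and (14), the strips contribute probability $\lesssim L^{d-1}e^{-x}$ at level $x+1$, as required.

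Near every remaining point, $\sum u_j\ge L+A$. Since $N_j\in\{0,1\}$, every path is either *low*, with $\sum N_ju_j\le L-A$, or *high*, with $\sum N_ju_j\ge L+A$.

With $Q$-probability at least $c$, the path visits every state $j\le d$ with $\beta_j\tau_j\le1$, and then $z\ge1$ by (8). So (7) gives $y\ge L-C$. Consequently $\zeta\lesssim r_u/n$ and $n\lambda\lesssim1$.

On low paths $\zeta\lesssim e^{-A}$. The sum of $\zeta(X)$ over the low observations thus has mean at most $n\lambda$ and negligible variance.

For a given walk $\pi$, direct integration gives $E_0[r_u^{1/2};\pi]\le Ce^{-\sum N_ju_j/2}$. Hence
$$nE_0[\log(1+\zeta);\text{high}]\le nE_0[\zeta^{1/2};\text{high}]\lesssim e^{-A/2}.$$

Since $n\log(1+\lambda)=n\lambda-o(1)$, the inequalities of Chebyshev and Markov show that $P_0(\ell_B\ge1)$ is negligible. By (14), $\ell_B\le2$ at all the remaining points with probability tending to one. ∎

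## 5. Concluding remarks

Adding states changes the constant multiplying $\log\log n$, but never the order of divergence. A penalty of $(\kappa+\varepsilon)\log\log n$ on the second component therefore selects the null model with probability tending to one. Under the hypothesis of (3), a penalty of $(\kappa-\varepsilon)\log\log n$ selects the mixture with probability tending to one.

Our results concern the simple null hypothesis, as does the two-state theorem that they extend. The lower bounds carry over to a composite null at a regular point, by the comparison in Section 2.1 of Fitzpatrick and Stewart (2021). We do not claim the upper bounds in that setting. Also left open are the limit law when the graph has a cycle, and the constant for graphs on which the two sides of (2) differ. The remainder terms are not quantified for finite $n$, so simulation remains advisable for calibration.

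## References

Albert, A. (1962). Estimating the infinitesimal generator of a continuous time, finite state Markov process. *Ann. Math. Statist.* 33, 727–753.

Azaïs, J.-M., Gassiat, E. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* 13, 301–327.

Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96. Wiley Eastern.

Brazzale, A. R. and Mameli, V. (2022). Likelihood asymptotics in nonregular settings: a review with emphasis on the likelihood ratio. arXiv:2206.15178.

Dacunha-Castelle, D. and Gassiat, E. (1997). Testing in locally conic models, and application to mixture models. *ESAIM Probab. Stat.* 1, 285–317.

Fitzpatrick, M. and Stewart, M. (2021). Asymptotics for Markov chain mixture detection. arXiv:2111.12224.

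Frydman, H. (2005). Estimation in the mixture of Markov chains moving with different speeds. *J. Amer. Statist. Assoc.* 100, 1046–1053.

Frydman, H. and Surya, B. A. (2018). The mixture of Markov jump processes: Monte Carlo method and the EM estimation. arXiv:1812.07730.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 833–851.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 897–906.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810. Wadsworth.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Johnson, W. B., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13, 234–253.

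Liu, X., Pasarica, C. and Shao, Y. (2003). Testing homogeneity in gamma mixture models. *Scand. J. Statist.* 30, 227–239.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 61–81.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Soja-Kukieła, N. (2016). Extremes of multidimensional stationary Gaussian random fields. arXiv:1610.02888.
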